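# BFGS-ADMM Can Be Quadratically Faster than Exact ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** BFGS-ADMM replaces the local minimization in distributed ADMM by one quasi-Newton step, and the exact method is usually regarded as the limit of what such an approximation can achieve. We show that it is not. The asymptotic rate of BFGS-ADMM is the modulus of an eigenvalue of the exact iteration, but this eigenvalue need not be the slowest one. Through the secant equation, curvature that an agent never learns acts as a delayed feedback, which can suppress the slower modes. We give a spectral criterion for this effect. We then construct trees with $m$ agents, and open sets of problems in dimension two, on which BFGS-ADMM with its standard initialization asymptotically needs $O(\sqrt m)$ iterations per digit, while exact ADMM needs $\Omega(m)$ for every choice of its hyperparameters. For a fixed problem size, no stable real mode gives more than a quadratic gain, and three agents attain this order.

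## I. INTRODUCTION

In distributed optimization, $m$ agents on a connected graph exchange messages with their neighbors to solve

$$\underset{\hat x\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f^i(\hat x)+g(\hat x)\Big\},\tag{1}$$

where $f^i$ is known only to agent $i$ and $g$ is a regularizer. The Alternating Direction Method of Multipliers (ADMM) is a standard tool for (1). For smooth strongly convex problems it converges linearly [2], and its asymptotic rate is the spectral radius of an explicit matrix [3]. The dependence of this rate on the graph and on tuning is studied in [3], [4].

Inexact variants avoid the local minimization of ADMM by taking one gradient step [5], one Newton step [6], or one quasi-Newton step [1], [7]–[9]. Their analyses treat the inexactness as a loss to be controlled. In [6], the guaranteed contraction factor of the Newton variant tends to that of exact ADMM. Li, Gong, Freris, Voulgaris and Stipanović [1] introduced BFGS-ADMM, in which every agent keeps its own BFGS matrix. Their analysis starts from the premise that approaching exact ADMM is the most one can ask for [1, Sec. IV]. We ask whether this is so: *can BFGS-ADMM be robustly faster than the method it approximates, and by how much?*

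Quasi-Newton theory suggests a negative answer. BFGS matrices become accurate along the steps taken [10], [12], so the relative difference between one BFGS-ADMM step and one exact step tends to zero. The matrices themselves need not converge to the Hessian [10], [11], but in unconstrained minimization this does not affect superlinear convergence. Inside ADMM, we find that the remaining error helps decide which eigenvalue governs the run. The mechanism has the form of the delayed feedback control of Pyragas [14]. To our knowledge, it has not been identified in ADMM before.

**Contributions:** (i) We show that the rate of BFGS-ADMM is the modulus of an eigenvalue of exact ADMM, and we determine, up to borderline cases, which regular real modes are stable (Theorems 1 and 2). (ii) We prove that such a mode is at most quadratically faster than exact ADMM for a fixed problem size (Theorem 3). (iii) Our main result is that a quadratic gain occurs on open sets of problems, for the unmodified algorithm of [1], *even against optimally tuned exact ADMM* (Theorem 4).

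**Notation:** Superscripts index agents and subscripts index iterations. Norms are Euclidean, $r(M)$ is the spectral radius of $M$, and $v^*$ is the conjugate transpose of $v$. Simple eigenvalues are algebraically simple. Block diagonal matrices have $m$ symmetric blocks of size $d\times d$.

## II. PRELIMINARIES

### A. Problem formulation and algorithm

*Assumption 1.* The graph is connected, $m\ge2$, and $g=0$. Each $f^i$ satisfies $m_fI\preceq\nabla^2f^i\preceq M_fI$ with $m_f>0$, and $\nabla^2f^i$ is $\Lambda$-Lipschitz.

We measure the distance between two problems by applying the seminorm

$$\max_i\big\{\|\nabla f^i(0)\|+\sup\|\nabla^2f^i\|+\operatorname{Lip}(\nabla^2f^i)\big\}$$

to their difference. Open sets of problems refer to this distance.

Let $F(x)=\sum_if^i(x^i)$, let $L_s$ be the graph Laplacian tensored with $I_d$, and let $\mathcal N_i$ be the neighborhood of agent $i$. The method of [1] has hyperparameters $\mu_1,\mu_2,\epsilon$, and one agent $l$ is in charge of $g$. Define

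$$\rho=\tfrac1{2\mu_1},\qquad K=\rho L_s,\qquad P=\operatorname{diag}(p_iI_d),\qquad p_i=2\rho|\mathcal N_i|+\tfrac{\mathbf 1_{il}}{\mu_2}+\epsilon .$$

Then $P\succ0$ and $P\succeq K$. When $g=0$, the auxiliary variable of agent $l$ equals $x^l_t$ and its multiplier is zero. With $s_t=x_{t+1}-x_t$ and $\Delta_t=\nabla F(x_{t+1})-\nabla F(x_t)$, BFGS-ADMM becomes

$$(B_t+P)s_t=-\nabla F(x_t)-\phi_t-Kx_t,\qquad \phi_{t+1}=\phi_t+Kx_{t+1},\tag{2}$$

$$B^i_{t+1}=B^i_t-\frac{B^i_ts^i_t(s^i_t)^\top B^i_t}{(s^i_t)^\top B^i_ts^i_t}+\frac{\Delta^i_t(\Delta^i_t)^\top}{(\Delta^i_t)^\top s^i_t}.\tag{3}$$

Update (3) is skipped if $s^i_t=0$. We always take $\phi_0\in\operatorname{range}K$ and $B_0\succ0$ block diagonal. The *standard initialization* of [1] is $x_0=\phi_0=0$ and $B_0=aI$ with $a>0$.

### B. Exact ADMM

Exact ADMM replaces $\nabla F(x_t)+B_ts_t$ in (2) by $\nabla F(x_{t+1})$. We allow $\epsilon=0$ and $\mu_2=\infty$, which gives the usual decentralized ADMM of [2].

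Let $x_\star$ be the stacked solution, $\phi_\star=-\nabla F(x_\star)$, and $A=\nabla^2F(x_\star)$. The error

$$w_t=(\tilde x_t,\tilde\phi_t)=(x_t-x_\star,\ \phi_t-\phi_\star)$$

lies in $\mathcal W=\mathbb R^{md}\times\operatorname{range}K$. Put $E_t=B_t-A$ and $\nu_t=\nabla F(x_t)-\nabla F(x_\star)-A\tilde x_t$, so that $\|\nu_t\|\le\Lambda\|\tilde x_t\|^2$. Then (2) reads

$$(A+P)s_t+(A+K)\tilde x_t+\tilde\phi_t=-e_t,\qquad \tilde\phi_{t+1}=\tilde\phi_t+K\tilde x_{t+1},\tag{4}$$

where $e_t=E_ts_t+\nu_t$.

Let $T:\mathcal W\to\mathcal W$ be the map $w_t\mapsto w_{t+1}$ obtained with $e_t=0$. It is the linearization of exact ADMM, and it equals exact ADMM for quadratic costs. The *rate* of a run is $r=\lim\|w_t\|^{1/t}$. We compare the time constants

$$\tau=\frac1{1-r},\qquad \tau_{\rm ex}=\frac1{1-r(T)},$$

which measure the asymptotic number of iterations per digit. Define

$$Q(\zeta)=(\zeta-1)^2P+\zeta(\zeta-1)A+(2\zeta-1)K .$$

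**Lemma 1.** We have $\det Q(\zeta)=\det(A+P)\,(\zeta-1)^d\det(\zeta I-T)$. Let $\zeta$ be an eigenvalue of $T$, and let $Q(\zeta)v=0$ with $v\ne0$.

(a) If $\zeta$ is real, then $\zeta\in[0,1)$. Otherwise $1-|\zeta|^2=v^*(A+K)v\,/\,v^*(A+P)v$. In particular, $r(T)<1$.

(b) Along (4), the functional $\ell(w)=v^\top\big[\tilde\phi+((1-\zeta)(A+P)-K)\tilde x\big]$ satisfies

$$\ell(w_{t+1})=\zeta\,\ell(w_t)-(1-\zeta)v^\top e_t .$$

If $F(x)=\frac12x^\top Ax-b^\top x$ and $x_0=\phi_0=0$, then $\ell(w_0)=-v^\top b$.

*Proof:* See Appendix A.

By (b), exact ADMM started from zero has rate exactly $r(T)$ for almost every $b$. Thus $\tau_{\rm ex}$ is the time constant actually observed on generic quadratic problems.

### C. Tools

We use two published results.

*Fact 1* [12, Thm. 3.2]. Let $B_t$ be generated by the BFGS formula from $B_0\succ0$ and arbitrary pairs $(s_t,\Delta_t)$ with $\Delta_t^\top s_t>0$. If $\sum_t\|\Delta_t-Gs_t\|/\|s_t\|<\infty$ for some $G\succ0$, then $\|(B_t-G)s_t\|/\|s_t\|\to0$.

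*Fact 2* [13, Thm. 1]. If $w_{t+1}=(T+R_t)w_t$ with $\|R_t\|\to0$, then either $w_t=0$ eventually, or $\lim\|w_t\|^{1/t}$ exists and is the modulus of an eigenvalue of $T$.

Formula (3) is smooth, is invariant under a common scaling of $(s,\Delta)$, and leaves $B$ unchanged when $\Delta=Bs$. Hence its output $B_+$ satisfies

$$\|B_+-B\|=O\big(\|\Delta-Bs\|/\|s\|\big)\tag{5}$$

when the ratio is small, uniformly for $B$ in a compact set of positive definite matrices.

## III. THE SECANT EQUATION AS DELAYED FEEDBACK

The secant equation $B_ts_{t-1}=\Delta_{t-1}$ says that $E_ts_{t-1}=\nu_t-\nu_{t-1}$. Therefore, for every real $z$ and $t\ge1$,

$$E_ts_t=E_t(s_t-zs_{t-1})+z(\nu_t-\nu_{t-1}).\tag{6}$$

The term $E_t(s_t-zs_{t-1})$ vanishes on a trajectory proportional to $z^t$, but it acts on deviations from that trajectory.

For a block diagonal $E$ with $A+E\succ0$, define a linear map $S(z,E)$ on $\mathcal W\times\mathbb R^{md}$ by

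$$(\tilde x,\tilde\phi,s^-)\mapsto\big(\tilde x+s,\ \tilde\phi+K(\tilde x+s),\ s\big),\qquad (A+P+E)s=zEs^--(A+K)\tilde x-\tilde\phi .$$

By (4) and (6), the extended state $y_t=(w_t,s_{t-1})$ obeys

$$y_{t+1}=S(z,E_t)\,y_t+O(\|\nu_t\|+\|\nu_{t-1}\|).\tag{7}$$

Eliminating $s^-$ and $\tilde\phi$ as in Lemma 1 gives the cubic pencil

$$Q_{z,E}(\zeta)=\zeta Q(\zeta)+(\zeta-z)(\zeta-1)^2E,$$

with

$$\det Q_{z,E}(\zeta)=\det(A+P+E)\,(\zeta-1)^d\det\big(\zeta I-S(z,E)\big).\tag{8}$$

We use the following terms.

- A *regular mode* is a simple eigenvalue $z\in(0,1)$ of $T$ whose eigenvector $w^\circ$ has primal part $v$ with $v^i\neq0$ for every $i$.
- A block diagonal $B\succ0$ is *compatible* with $z$ if $(B-A)v=0$. For quadratic costs with Hessian $A$, the pair $(w^\circ,B)$ is then a fixed point of the rescaled iteration $\Phi:(w_t,B_t)\mapsto(w_{t+1}/z,B_{t+1})$.
- A compatible pair $(z,B)$ is *stable* if this fixed point is Lyapunov stable.
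- It is *dominant* if $z$ is a simple eigenvalue of $S(z,B-A)$ and all other eigenvalues have smaller modulus.

Dominant pairs capture nearby runs, including runs on nearby nonquadratic problems.

**Lemma 2.** Let $(\bar z,\bar B)$ be dominant for the Hessian $\bar A$, with eigenvector $\bar w$. There are $\delta_0,C>0$ with the following property. Suppose that a problem satisfies Assumption 1 and that, for some time $t_0$, some real $\sigma\ne0$ and some $\delta\le\delta_0$,

$$\max\big\{\|A-\bar A\|,\ \|B_{t_0}-\bar B\|,\ \|w_{t_0}/\sigma-\bar w\|,\ \Lambda|\sigma|\big\}\le\delta .$$

Let $z$ be the eigenvalue of $T$ near $\bar z$. Then $w_t/(\sigma z^{t-t_0})$ and $B_t$ converge, and for $t\ge t_0$ they stay within $C\delta$ of $\bar w$ and $\bar B$. The run has rate $z$.

*Proof:* See Appendix B.

The next lemma turns a spectral bound on $S$ into inequalities that do not involve $B$.

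**Lemma 3.** Let $z\in[0,1)$ and let $B\succ0$ be block diagonal, with $r(S(z,B-A))\le z$. Put $h=(1-z)/(6md)$. Then

$$h^2(A+P)\preceq(1+3h)K+hA,\tag{9}$$

and there is a subspace of codimension $d$ in $\mathbb R^{md}$ on which

$$x^\top Kx\ge\tfrac h2\,x^\top Ax.\tag{10}$$

*Proof:* See Appendix C.

## IV. CONVERGENCE ANALYSIS

We first list the possible rates. This is a direct consequence of Facts 1 and 2.

**Theorem 1.** Suppose that the costs are quadratic, or that $\sum_t\|\tilde x_t\|<\infty$. Then BFGS-ADMM either reaches the solution in finitely many steps, or its rate exists and is the modulus of an eigenvalue of $T$. In particular, $\tau\le\tau_{\rm ex}$.

*Proof:* We have $\|\Delta_t^i-A^is_t^i\|\le\Lambda(\|\tilde x_t\|+\|\tilde x_{t+1}\|)\|s_t^i\|$, with $\Lambda=0$ for quadratic costs. Fact 1, applied to the nonzero steps of each agent, gives $\|E_ts_t\|=o(\|s_t\|)$. Since $B_t+P\succeq P$, equation (2) gives $\|s_t\|=O(\|w_t\|)$. Also $\|\nu_t\|=o(\|w_t\|)$. Thus $w_{t+1}=Tw_t+o(\|w_t\|)$. The last term can be written as $R_tw_t$ with $\|R_t\|\to0$, so Fact 2 applies. ∎

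**Theorem 2.** Let $z$ be a regular mode and let $B$ be compatible with it. If $(z,B)$ is dominant, it is stable. If it is stable, then $r(S(z,B-A))\le z$.

*Proof:* The first statement is Lemma 2 with $A=\bar A$ and $\Lambda=0$.

For the second, put $E=B-A$ and $\bar s=(z-1)v$. No block of $\bar s$ vanishes, so $\Phi$ is smooth near the fixed point. Denote first variations by dots, and put $\chi=\dot B\bar s$. Differentiating (2) and the secant equation $(B_+-A)s=0$ gives

$$(B+P)\dot s=-\chi-(A+K)\dot x-\dot\phi,\qquad \chi_+=-E\dot s .$$

The map $(\dot w,\dot B)\mapsto(\dot w,\chi)$ is onto. Hence $D\Phi$ induces a linear map $J$ on the variables $(\dot w,\chi)$, and every eigenvalue of $J$ is an eigenvalue of $D\Phi$.

The map $(w,s^-)\mapsto(w,-zEs^-)$ intertwines $S(z,E)/z$ with $J$. An eigenvector of $S(z,E)$ with eigenvalue $\zeta\neq0$ satisfies $\zeta s^-=(\zeta-1)\tilde x$, so it has $w\ne0$ and a nonzero image. Therefore $\zeta/z$ is an eigenvalue of $D\Phi$. If $|\zeta|>z$, the fixed point is unstable by linearization. ∎

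*Remark 1:* The nonzero eigenvalues of $S(z,0)$ are those of $T$. A stable mode faster than $r(T)$ therefore requires $B\ne A$, that is, a wrong limiting Hessian. For $d=1$, compatibility forces $B=A$, so $d=2$ is the smallest dimension in which this can happen.

**Theorem 3.** Let $(z,B)$ be stable and put $\tau=1/(1-z)$. Then

$$\tau_{\rm ex}\le90\,(md\,\tau)^2 .$$

If $r(T)$ is itself an eigenvalue of $T$, then $\tau_{\rm ex}\le24\,md\,\tau$.

*Proof:* By Theorem 2, Lemma 3 applies with $h=1/(6md\,\tau)\le1/12$. Inequality (9) gives $h^2(A+P)\preceq\frac54(A+K)$. By Lemma 1(a), every nonreal eigenvalue of $T$ satisfies $1-|\zeta|\ge\frac25h^2$.

For real eigenvalues, consider

$$Q(1-\delta)=\delta^2(A+P)-\delta A+(1-2\delta)K,\qquad 0<\delta\le h/4 .$$

On the subspace of (10), its quadratic form is at least $\big((1-2\delta)h/2-\delta\big)x^\top Ax$, so it is positive definite there. On $\ker K$, inequality (9) bounds the form above by $(\delta^2/h-\delta)x^\top Ax$, so it is negative definite there. The two dimensions add up to $md$, and hence $Q(1-\delta)$ is nonsingular.

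Every real eigenvalue thus lies in $[0,1-h/4)$. Since $h/4\ge\frac25h^2$, both bounds follow. ∎

## V. A QUADRATIC SEPARATION

Let $\mathcal G_n$ be the tree formed by a path on three *hubs* $1,2,3$, with $n$ leaves attached to each hub. It has $m=3n+3$ agents, and we take $l=2$. Let $L_3$ be the Laplacian of the three-vertex path. We consider two regimes with a small parameter $\omega$:

$$\text{(I)}\ \ n\to\infty,\ \ \epsilon=1,\ \ \omega=(5n)^{-1/2};\qquad\quad\text{(II)}\ \ n=0,\ \ \epsilon\to\infty,\ \ \omega=\epsilon^{-1/2}.$$

In both regimes the slow modes are those of three equal masses joined by two springs. The next lemma concerns only the pencils, so it allows zero curvatures.

**Lemma 4.** Let $d=1$ and $\rho=\mu_2=1$. Fix $D=\operatorname{diag}(D_1,D_2,D_3)\succeq0$ and $\beta\ge0$. Let $A$ equal $D_j/\omega$ at hub $j$ and zero at the leaves. Let $E$ equal $\beta/\omega^3$ at hub 1 and zero elsewhere. Suppose that $(1-z)/\omega\to\gamma$, and put

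$$\Pi(\xi)=\xi^2I+\xi D+L_3+\beta\,\xi^2(\xi+\gamma)\operatorname{diag}(1,0,0).$$

As $\omega\to0$ in either regime, the roots of $\det Q_{z,E}$, counted with multiplicity, consist of one root $1+\omega\xi+o(\omega)$ for each root $\xi$ of $\det\Pi$, together with roots of modulus at most $0.9$. If $\xi$ is simple and the null vector of $\Pi(\xi)$ has no zero entry, the same holds at the corresponding root of $\det Q_{z,E}$.

*Proof:* See Appendix D.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let $d=2$ and $\mu_2=1$, and let $\omega$ be small enough in either regime. Then there are $\mu_1,a>0$ and an open set $\mathcal U$ of problems, containing quadratic ones, on which BFGS-ADMM with the standard initialization converges. For every problem in $\mathcal U$:

(I) On $\mathcal G_n$, we have $\tau\le C_0\sqrt m$, while exact ADMM has $\tau_{\rm ex}\ge m$ for **every** choice of $\mu_1>0$, $\mu_2\in(0,\infty]$ and $\epsilon\ge0$.

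(II) On three agents, we have $\tau\le C_0\sqrt\epsilon$, while exact ADMM with the same hyperparameters has $\tau_{\rm ex}\ge\epsilon$.

The rate comes from a dominant pair, so (II) shows that the exponent $2$ of $\tau$ in Theorem 3 is sharp.

*Proof:* The first coordinate will carry the selected mode. In the second coordinate only hub 2 has significant curvature, so exact ADMM barely damps the oscillation of hub 1 against hub 3. We arrange that hub 1 alone never learns its curvature in that coordinate.

*Step 1: a dominant pair.* Take $\rho=1$. Let $A^0$ be diagonal and built coordinatewise as in Lemma 4, with $D=\Gamma\operatorname{diag}(1,1,2)$ in the first coordinate and $D=\operatorname{diag}(0,1,0)$ in the second. Let $E$ have $\beta=0$ in the first coordinate and $\beta=10$ in the second. The pencils decouple by coordinate.

For the first coordinate, note that

$$\det\big(L_3-\lambda\operatorname{diag}(1,1,2)\big)=-\lambda(2\lambda^2-7\lambda+4).$$

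Its roots are $0$ and $\lambda_\pm=(7\pm\sqrt{17})/4$. The null vector at $\lambda_-$ is $\big(1,\ 1-\lambda_-,\ \frac{1-\lambda_-}{1-2\lambda_-}\big)$, which has no zero entry.

Rescaling $\xi$ by $\Gamma^{\pm1}$ shows that, as $\Gamma\to\infty$, the six roots of $\det\Pi$ are $0$, the two roots $-(\lambda_\pm+o(1))/\Gamma$, and three roots with real part below $-\Gamma/2$. For large $\Gamma$, the rightmost nonzero root $-\gamma$ is therefore real and simple, and its null vector has no zero entry. Moreover, $\gamma\to0$ as $\Gamma\to\infty$.

For the second coordinate, expansion gives

$$\det\Pi(\xi)=\xi\Big[(\xi^2+1)(\xi^3+\xi^2+3\xi+1)+\beta\,\xi(\xi+\gamma)(\xi^4+\xi^3+3\xi^2+\xi+1)\Big].\tag{11}$$

For $\beta=10$ and $\gamma=0$, the bracket equals

$$10\xi^6+11\xi^5+31\xi^4+14\xi^3+12\xi^2+3\xi+1 .$$

At $\xi=\mathrm i\sqrt u$ this is

$$(1-12u+31u^2-10u^3)+\mathrm i\sqrt u\,(3-11u)(1-u).$$

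The real part takes the values $1$, $-226/1331$ and $10$ at $u=0$, $3/11$ and $1$, and it tends to $-\infty$. Its zeros thus interlace those of the imaginary part. The coefficients are positive, so by the Hermite–Biehler criterion all six roots have negative real part.

Fix $\Gamma$ so large that, for the resulting $\gamma$, all roots of the bracket with $\beta=10$ have real part below $-\gamma$, and the bracket with $\beta=0$ is nonzero at $-\gamma$. Both $\Gamma$ and $\gamma$ are absolute constants.

Now apply Lemma 4. In the first coordinate, $\det Q$ has a simple root

$$z=1-\gamma\omega+o(\omega).$$

It is real by conjugate symmetry, and its null vector has no zero entry. By (11) with $\beta=0$, it is not a root of $\det Q$ in the second coordinate. The simple root $\xi=0$ in each coordinate accounts for the factor $(\zeta-1)^2$ in (8). For small $\omega$, all remaining roots of $\det Q_{z,E}$ have modulus below $z$. We fix such an $\omega$.

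*Step 2: exact ADMM is slow near $A^0$.* Take arbitrary hyperparameters. Consider vectors in the second coordinate that are odd under the reflection exchanging hubs 1 and 3 together with their leaves. This subspace is invariant under $P$ and $K$, and $A^0$ vanishes on it.

Let $\lambda>0$ be the least eigenvalue of $P^{-1}K$ on this subspace. Testing with the vector equal to $\pm1$ on the two side stars gives

$$\lambda\le\frac{\rho}{2\rho(2n+1)+(n+1)\epsilon}.$$

The corresponding roots of $\det Q$ solve $(\zeta-1)^2+\lambda(2\zeta-1)=0$. They are nonreal, with

$$|\zeta|=\sqrt{1-\lambda}>1-\lambda.\tag{12}$$

In regime (II) with $\rho=1$, we have $\lambda<1/\epsilon$. Hence $\tau_{\rm ex}>\epsilon$ for all $(A,\rho)$ near $(A^0,1)$ with $A\succ0$.

In regime (I), we have $\lambda\le1/(4n+2)\le1/m$ for all hyperparameters. We claim that every block diagonal $A\succ0$ close enough to $A^0$ has $\tau_{\rm ex}\ge m$ for all hyperparameters.

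Otherwise there are $A_k\to A^0$ and hyperparameters with $r(T_k)\le1-1/m$. Apply Lemma 3 with $B=A_k$ and with $1-1/m$ in place of $z$. Inequality (9), evaluated on a consensus vector, shows that $P_k$ is bounded. The range of $A^0$ has dimension $4$, so it meets the subspace of (10) nontrivially. Hence $\rho_k$ is bounded away from zero.

A subsequence of $(\rho,\epsilon,1/\mu_2)$ thus converges to admissible hyperparameters. For these and $A^0$, every root of $\det Q$ other than $1$ has modulus at most $1-1/m$. This contradicts (12) and proves the claim.

Replace the zero diagonal entries of $A^0$ by a small positive number. Call the result $\bar A$, with blocks $\bar A^i=\operatorname{diag}(\alpha_i,\alpha_i')$, and set

$$\bar B^1=\operatorname{diag}(\alpha_1,a),\qquad \bar B^i=\bar A^i\quad(i\ne1).$$

By continuity of roots and null vectors, the following holds for $(\rho,a)$ near $(1,10/\omega^3)$. There is a regular mode $\bar z$, supported on the first coordinate, such that $(\bar z,\bar B)$ is dominant and

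$$\frac1{1-\bar z}<\frac2{\gamma\omega}.\tag{13}$$

The bounds on $\tau_{\rm ex}$ also hold near $\bar A$. It remains to reach this pair from the standard initialization.

*Step 3: two scalar runs.* Consider two runs with $d=1$, quadratic costs as in Lemma 1(b), and the standard initialization.

- Run X has curvatures $\alpha_i$, with $b^1=1$ and $b^i=0$ for $i\ne1$.
- Run Y has curvatures $\alpha_i'$, with $b^i=1$ for all $i$.

In dimension one, an agent uses $a$ up to and including its first nonzero step, and its true curvature afterwards. In run Y, every agent moves at time $0$.

Let $k_i\le3$ be the distance from agent $i$ to hub 1. In run X, agent $i$ first moves at time $k_i$. This step is $1/(a+p_1)$ for $i=1$. For any other agent it is $2\rho/(a+p_i)$ times the first step of its neighbor toward hub 1.

All steps in both runs are therefore rational functions of $(\rho,a)$, and these functions remain defined at $\rho=0$. There the agents decouple. An agent with $b^i=1$ and curvature $\alpha$ first moves to $1/(a+p_i)$. It then approaches $1/\alpha$ with ratio $p_i/(p_i+\alpha)\in(0,1)$, so it has no zero step unless $a+p_i=\alpha$. Consequently, for almost every $(\rho,a)$, hub 1 has no zero step in run X and no agent has a zero step in run Y.

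Let $\ell$ be the functional of Lemma 1(b) for $\bar z$. It does not depend on $a$. In run X, we have $e^i_t=(a-\alpha_i)s^i_t$ at $t=k_i$, and $e^i_t=0$ otherwise. As $a\to\infty$, we get $e_0\to b$ and $e_1,e_2,e_3\to0$, so

$$\ell(w_4)\to-\bar z^3v^1\neq0 .$$

For each $\rho$, the rational function $a\mapsto\ell(w_4)$ thus has finitely many zeros.

Fix $(\rho,a)$ in the neighborhood from Step 2 and outside all these exceptional sets. From time $4$ on, run X is exact ADMM in the first coordinate, where $\bar z$ is simple and strictly largest in modulus. Since $\ell(w_4)\ne0$, the sequence $w_t/\bar z^t$ of run X converges to a nonzero multiple of the eigenvector $\bar w$.

*Step 4: the open set.* For $\eta>0$, consider the problem

$$f^1(x)=\tfrac12x^\top\bar A^1x-(1,0)\,x,\qquad f^i(x)=\tfrac12x^\top\bar A^ix-(0,\eta)\,x\quad(i\ne1).$$

Let $\mathcal U_\eta$ be the open ball of radius $\eta^2$ around it. Its members satisfy Assumption 1 when $\eta$ is small.

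We claim that for each fixed $t\ge1$, as $\eta\to0$ and uniformly on $\mathcal U_\eta$, the pair $(x_t,\phi_t)$ tends to run X placed on the first axis, and

$$B_t^1\to\bar B^1,\qquad B^i_t\to\begin{cases}\operatorname{diag}(a,\alpha'_i),&t\le k_i,\\ \bar A^i,&t>k_i,\end{cases}\quad(i\ne1).\tag{14}$$

First let $t\le k_i$. The matrix $B_t^i$ depends only on the costs of agents within distance $t-1$ of $i$, so it does not depend on $f^1$. We may therefore replace $f^1$ by $\frac12x^\top\bar A^1x-(0,\eta)x$ and divide the iterates by $\eta$. The rescaled gradients converge locally uniformly to $\bar A^jx-(0,1)^\top$. The limiting run is run Y on the second axis. It has no zero step, so (3) is continuous along it, and (14) follows for $t\le k_i$.

The rest of the claim follows by induction on $t$. The limiting matrices are diagonal, with the first entries used in run X, so (2) gives convergence of the next iterate. All limiting steps of hub 1, and step $k_i$ of agent $i$, are nonzero and lie on the first axis. At such a step, (3) is continuous, sets the first diagonal entry to $\alpha_i$, and leaves the second unchanged. For $i\ne1$ and $t>k_i$, we have $\|\Delta^i_t-B^i_ts^i_t\|\le o(1)\|s^i_t\|$, so (5) preserves the limit $\bar A^i$. This proves the claim.

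Take $\delta_0$ from Lemma 2. By Step 3, there are $t_0\ge4$ and $\sigma\ne0$ for which run X satisfies $\|w_{t_0}/\sigma-\bar w\|<\delta_0$. As $\eta\to0$, we have $A\to\bar A$, $\Lambda\to0$ and $B_{t_0}\to\bar B$, and $(x_\star,\phi_\star)$ tends to the solution of run X.

For small $\eta$, Lemma 2 therefore applies to every problem in $\mathcal U=\mathcal U_\eta$. By (13), it gives $\tau<2/(\gamma\omega)$. Step 2 gives the bounds on $\tau_{\rm ex}$, and we may take $C_0=3/\gamma$. ∎

*Remark 2:* For quadratic costs, the Newton variant [6], [9] coincides with exact ADMM. Thus, for almost every quadratic problem in $\mathcal U$, replacing the BFGS matrices by the true Hessians slows the method from $O(\sqrt m)$ to $\Omega(m)$ iterations per digit in regime (I).

*Remark 3:* Theorem 4 concerns asymptotic rates on an open set, which may be small. It does not say that the gain is typical. It also does not cover exact ADMM with agent-dependent weights chosen to break the symmetry of $\mathcal G_n$, for example by moving $l$ to a side hub. Theorems 2 and 3 concern regular modes; we do not classify runs that settle on a nonreal, repeated or otherwise nonregular eigenvalue.

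## APPENDIX

### A. Proof of Lemma 1

Extend $T$ to $\mathbb R^{2md}$ by the same formulas. Its eigenvalue equations are

$$\big[(\zeta-1)(A+P)+A+K\big]\tilde x+\tilde\phi=0,\qquad(\zeta-1)\tilde\phi=\zeta K\tilde x .$$

A Schur complement shows that its characteristic polynomial is $\det Q(\zeta)/\det(A+P)$. The extension preserves $\sum_i\tilde\phi^i$, so it acts as the identity on the $d$-dimensional quotient by $\mathcal W$. This proves the determinant identity.

(a) A fixed vector of $T$ satisfies $K\tilde x=0$ and $A\tilde x=-\tilde\phi\in\operatorname{range}K$. Then $\tilde x^\top A\tilde x=0$, so the vector is zero. Hence $\zeta\ne1$. For $\zeta>1$, we have $Q(\zeta)\succ0$.

Put $\mathsf a=v^*Av$, $\mathsf p=v^*Pv$ and $\mathsf k=v^*Kv\le\mathsf p$. Then

$$(\mathsf a+\mathsf p)\zeta^2-(\mathsf a+2\mathsf p-2\mathsf k)\zeta+(\mathsf p-\mathsf k)=0 .$$

This excludes $\zeta<0$. For nonreal $\zeta$ it gives $|\zeta|^2=(\mathsf p-\mathsf k)/(\mathsf a+\mathsf p)$.

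(b) Put $\delta=1-\zeta$. By (4),

$$\ell(w_{t+1})=v^\top\big[\tilde\phi_t+\delta(A+P)\tilde x_{t+1}\big]=v^\top\big[\zeta\tilde\phi_t+\delta(P-K)\tilde x_t-\delta e_t\big].$$

Moreover, $\delta(P-K)-\zeta(\delta(A+P)-K)=Q(\zeta)$, and $v^\top Q(\zeta)=0$ by symmetry. This proves the recursion. Finally, $\phi_\star=b-Ax_\star$ and $Kx_\star=0$ give

$$\ell(w_0)=-v^\top b-v^\top Q(\zeta)x_\star/\delta=-v^\top b.\qquad∎$$

### B. Proof of Lemma 2

Shift time so that $t_0=0$, and divide $w_t,s_t,\Delta_t,\nu_t$ by $\sigma$. The matrices $B_t$ are unchanged, and now $\|\nu_t\|\le\delta\|w_t\|^2$. All constants below are independent of $\delta$ and $t$.

Since $\bar z$ is simple, $T$ has a real eigenpair $(z,w^\circ)$ within $O(\delta)$ of $(\bar z,\bar w)$. Let $v$ be the primal part of $w^\circ$, and put $y^\circ=(w^\circ,(1-1/z)v)$. The step associated with $y^\circ$ is $s=(z-1)v=zs^-$, so

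$$S(z,E)\,y^\circ=z\,y^\circ\quad\text{for every }E.\tag{15}$$

By compatibility and (5), the first iteration gives $y_1=zy^\circ+O(\delta)$ and $B_1=\bar B+O(\delta)$.

Fix a complement $U$ of the unperturbed $y^\circ$, and write $y_t=z^t(c_ty^\circ+u_t)$ with $u_t\in U$. Let $R_t$ be the map induced on $U$ by $S(z,E_t)/z$ modulo $y^\circ$. By dominance and continuity, there are a norm on $U$ and constants $\vartheta\in(\bar z,1)$ and $\delta_1>0$ such that $\|R_t\|\le\vartheta$ whenever $\|B_t-\bar B\|\le\delta_1$ and $\delta$ is small.

Suppose that $\|B_k-\bar B\|$, $|c_k-1|$ and $\|u_k\|$ are at most $\delta_1$ for $1\le k\le t$. For these $k$, equations (7) and (15) give

$$\|u_{k+1}\|\le\vartheta\|u_k\|+O(\delta z^k),\qquad |c_{k+1}-c_k|=O(\|u_k\|+\delta z^k).$$

Hence $\|u_{k+1}\|$ and $|c_{k+1}-c_k|$ are $O(\delta\vartheta^k)$. It follows that every $\|s_k^i\|$ is at least a positive constant times $z^k$, and that $s_k-zs_{k-1}=O(\delta\vartheta^kz^k)$. By (6),

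$$B_ks_k-\Delta_k=E_k(s_k-zs_{k-1})+z(\nu_k-\nu_{k-1})-(\nu_{k+1}-\nu_k)=O(\delta\vartheta^kz^k).$$

Now (5) gives $\|B_{k+1}-B_k\|=O(\delta\vartheta^k)$.

Summing over $k$ shows that $\|B_{t+1}-\bar B\|$, $|c_{t+1}-1|$ and $\|u_{t+1}\|$ are $O(\delta)$. For small $\delta_0$ this closes the induction. The same estimates show that $B_t$ and $c_t$ converge, that $\lim c_t\ne0$, and that $u_t\to0$. ∎

### C. Proof of Lemma 3

Regard $h>0$ as a variable, and put $N(h)=Q_{z,B-A}(1+h)$. Expansion gives

$$N=K+h(A+3K)+R,\qquad R=h^2\big[P+(1+z)A+(1-z)B+2K\big]+h^3(P+B).$$

Thus $N\succ K$, $R\succeq h^2(A+P)$, and $hN'\succeq(N-K)+R$.

Let $\zeta_j$ be the eigenvalues of $S(z,B-A)$. There are fewer than $3md$ of them, and $|1+h-\zeta_j|\ge1-z$. The logarithmic derivative of (8), evaluated at $h=(1-z)/(6md)$, gives

$$\operatorname{tr}(N^{-1}hN')=d+\sum_j\frac h{1+h-\zeta_j}\le d+\frac12 .$$

The matrix $N^{-1}K$ has exactly $d$ zero eigenvalues. Its other eigenvalues $\kappa_j$ lie in $(0,1)$. Therefore

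$$\sum_j(1-\kappa_j)+\operatorname{tr}(N^{-1}R)\le\tfrac12 ,$$

and all terms on the left are nonnegative.

It follows that $R\preceq N/2$, so $R\preceq K+h(A+3K)$, which gives (9). It also follows that every $\kappa_j\ge\frac12$. On the span of the corresponding eigenvectors, $x^\top Kx\ge\frac12x^\top Nx\ge\frac h2x^\top Ax$, which is (10). ∎

### D. Proof of Lemma 4

In regime (I), every leaf has $p_i=3$. Its diagonal entry in $Q_{z,E}$ is $\zeta q(\zeta)$, where

$$q(\zeta)=3(\zeta-1)^2+2\zeta-1=3\zeta^2-4\zeta+2 .$$

Eliminating the leaves gives $\det Q_{z,E}=\zeta^{3n}q^{3n-3}\det(qW)$, with the $3\times3$ matrix

$$W=\zeta\Big[(\zeta-1)^2\Big(P_H+\tfrac{3n(2\zeta-1)}{q}I\Big)+\tfrac{\zeta(\zeta-1)}{\omega}D+(2\zeta-1)L_3\Big]+\tfrac{\beta(\zeta-z)(\zeta-1)^2}{\omega^3}\operatorname{diag}(1,0,0).$$

Here $P_H=2nI+O(1)$ is the restriction of $P$ to the hubs. Put $\psi(\zeta)=(6\zeta^2-2\zeta+1)/5$.

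In regime (II), we have $Q_{z,E}=W$ with $n=0$ and $P_H=\omega^{-2}I+O(1)$. In that case put $q=\psi=1$.

Multiply each row of the polynomial matrix $qW$ by $\omega^2$, except that the first row is multiplied by $\omega^3$ if $\beta>0$. The result converges coefficientwise to a diagonal matrix. Its entries are $\zeta(\zeta-1)^2\psi(\zeta)$, with the first replaced by $\beta(\zeta-1)^3q(\zeta)$ if $\beta>0$.

The determinant loses no degree in this limit. Hence exactly six roots tend to $1$ if $\beta=0$, and exactly seven if $\beta>0$. All other roots equal or tend to $0$, a root of $q$, or a root of $\psi$. These have modulus at most $\sqrt{2/3}<0.9$.

Next, $W(1+\omega\xi)\to\Pi(\xi)$ locally uniformly in $\xi$. The degree of $\det\Pi$ is six if $\beta=0$ and seven if $\beta>0$. By Hurwitz's theorem, its roots account for all the roots tending to $1$.

At a simple root, the normalized null vector of $W$ converges to that of $\Pi$. Each leaf entry equals its hub entry multiplied by $(2\zeta-1)/q(\zeta)$, which tends to $1$. This proves the last statement. ∎
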